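\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eff}{eff}

\title{Asymptotically optimal designs for interactions in paired comparison experiments without the indifference assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
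\maketitle

\begin{abstract}\noindent
Bayesian $D$-optimal approximate designs for Bradley--Terry paired comparisons with interactions up to third order are determined asymptotically as the profile strength $S$ grows. The prior is normal with arbitrary mean and permutation invariant covariance, and the root mean square utility is $o(S^4)$. To first order, the optimal comparison depth and the optimal criterion value depend on the prior variances and not on the prior mean. Over centred priors with utility standard deviation at most $S^{1/5}$, the invariant design derived under indifference has worst-case limiting efficiency $0.719$. A design with about half its comparison depth raises this to $0.946$, which is best possible. The results extend to interactions of up to any fixed even number of attributes.
\end{abstract}

\section{Introduction}
A paired comparison presents two alternatives, each described by the levels of several attributes, and records which of them a respondent prefers or by how much. When the amount of preference is recorded, a linear model applies. The optimal designs are then described by the comparison depth, the number of attributes in which the two alternatives differ. This holds for full profiles and also for partial profiles, in which only $S$ of the attributes are shown. Such designs are known for main effects \citep{g04}, for first-order interactions \citep{g03}, for second-order interactions \citep{ns19,n19a} and for third-order interactions \citep{n19b,n19c}.

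When only the choice is recorded, the usual model is that of \citet{bt}, and the information depends on the unknown parameters. \citet{n19c} notes that his designs remain optimal there under indifference, that is, when all alternatives have the same utility. An experiment is usually run because the utilities are expected to differ. We therefore ask what becomes of the optimal comparison depth without indifference, and how much is lost by ignoring the change.

Away from indifference, Bayesian choice designs are found by numerical search \citep{sw,kjgv}, often guided by the principle of utility balance of \citet{hz}. Analytic results on local optimality exist for very small factorials and for unstructured alternatives \citep{gs08,krs,rks}. Two lines of work are closest to ours. \citet{kan} and \citet{g07} remove the dependence on the parameters by means of an additional, unrestricted quantitative attribute. \citet{g20} study a probit main effects model in which dependent errors make the intensity of a pair fall with its comparison depth. We know of no analytic solution for many purely qualitative attributes, either for a general parameter value or for a nondegenerate prior.

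This paper gives such a solution as $S\to\infty$, with the number $v$ of levels and the order of the interactions fixed. The priors are normal with permutation invariant covariance. For third-order interactions and root mean square utility $o(S^4)$ the findings are as follows.
\begin{itemize}
\item The prior mean costs nothing to first order. Utilities can be balanced by changing $o(S)$ levels, and no quantitative attribute is needed. The restriction to $o(S^4)$ cannot be relaxed.
\item The prior variances move the optimal depth from the indifference value $d_0=S(v-1)/v$ to a value between $0.328\,d_0$ and $d_0$, which maximizes an explicit function of one variable.
\item For centred priors with utility standard deviation at most $S^{1/5}$, the designs of \citet{n19c} have worst-case limiting efficiency $0.719$. The single depth $0.518\,d_0$ guarantees $0.946$, and no design guarantees more.
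\end{itemize}
The results concern approximate designs and are asymptotic. They give no numerical guarantee for small profile strengths.

Section 2 describes the choice model and the criterion. Section 3 specifies the interactions and the prior, and Section 4 states the results. The proofs are collected in the Appendix.

\section{General setting}
There are $K$ attributes with levels $1,\dots,v$, where $v\geq2$. The level $0$ marks an attribute that is not shown. The set $B$ of attributes shown in an alternative $\bi=(i_1,\dots,i_K)$ is called its layout. The design region $\mathcal X^{(S)}$ consists of all pairs $(\bi,\bj)$ with a common layout of size $S\leq K$. Full profiles correspond to $S=K$. The comparison depth $d=d(\bi,\bj)$ is the number of $k$ with $i_k\neq j_k$.

An alternative has utility $u_{\be}(\bi)=\ff(\bi)^\top\be$ with $\be\in\mathbb R^p$, and $\bi$ is preferred to $\bj$ with log-odds $u_{\be}(\bi)-u_{\be}(\bj)$. An approximate design $\xi$ is a probability measure on $\mathcal X^{(S)}$. Up to a constant factor its information matrix is
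\begin{equation}\label{info}
\M(\xi,\be)=\frac12\sum_{(\bi,\bj)}\xi(\bi,\bj)\,\psi\big(u_{\be}(\bi)-u_{\be}(\bj)\big)\,(\ff(\bi)-\ff(\bj))(\ff(\bi)-\ff(\bj))^\top ,
\end{equation}
where $\psi(z)=\cosh^{-2}(z/2)$. At $\be=\mathbf 0$ this is proportional to the information matrix of the linear paired comparison model.

For a prior distribution of $\be$ we use the Bayesian $D$-criterion \citep{cl} and the corresponding efficiency,
\[
\Phi(\xi)=\exp\Big(\frac1p\,\E\log\det\M(\xi,\be)\Big),\qquad
\Phi^*=\sup_\xi\Phi(\xi),\qquad \eff(\xi)=\frac{\Phi(\xi)}{\Phi^*}.
\]
A one-point prior gives local $D$-optimality. Efficiencies are unchanged by a linear reparametrization.

\section{Interactions model and prior}
The model contains all effects that involve at most $t$ attributes. Thus $t=1$ is the main effects model and $t=4$ is the third-order interactions model. Throughout we assume that
\begin{equation}\label{standing}
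t\text{ is even,}\quad\text{or}\quad t=1,\quad\text{or}\quad v\geq3 .
\end{equation}
The effects involving exactly $q$ attributes have $p_q=\binom Kq(v-1)^q$ parameters, of which $n_q=\binom Sq(v-1)^q$ belong to a given layout. We write $p=p_1+\dots+p_t$ and $n=n_1+\dots+n_t$.

It is convenient to orthonormalize the usual effects coding. Choose $\bg(1),\dots,\bg(v)\in\mathbb R^{v-1}$ with $\bg(i)^\top\bg(i)=v-1$ and $\bg(i)^\top\bg(j)=-1$ for $i\neq j$, and put $\bg(0)=\mathbf 0$. The vector $\ff$ consists of the blocks
\[
\ff_q(\bi)=(p_q/n_q)^{1/2}\,\big(\bg(i_{k_1})\otimes\dots\otimes\bg(i_{k_q})\big)_{k_1<\dots<k_q},\qquad q=1,\dots,t .
\]
For a uniformly random alternative of profile strength $S$, the vector $\ff$ has mean zero and covariance $\Id$. Hence $\|\be\|$ is the standard deviation of the utility over the alternatives.

The prior is
\begin{equation}\label{prior}
\be\sim\mathrm N\big(\bb,\ \diag(\sigma_q^2\,p_q^{-1}\Id_{p_q})_{q=1,\dots,t}\big),
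\end{equation}
with arbitrary $\bb\in\mathbb R^p$ and $\sigma_q\geq0$. Its covariance is invariant under permutations of levels and attributes, while its mean need not be. Here $\sigma_q^2$ is the prior variance that the $q$-attribute effects contribute to the utility of any one alternative. Put
\[
\sigma^2=\sigma_1^2+\dots+\sigma_t^2,\qquad \tau^2=\|\bb\|^2+\sigma^2=\E\|\be\|^2 .
\]
We call $\tau$ the root mean square utility. The main growth condition will be $\tau=o(S^t)$. For comparison, full profiles with bounded prior means and variances of all $p$ coefficients have $\tau=O(S^{t/2})$.

All limits refer to $S\to\infty$ with $v$ and $t$ fixed. The number $K\geq S$, the prior and the designs may depend on $S$ in any way. Inequalities are asserted for sufficiently large $S$. This threshold, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $v$, $t$ and, where it occurs, a fixed number $c_0>0$.

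\section{Optimal designs}
Let $\bar\xi_d$ be the uniform design on the pairs of comparison depth $d$. Invariant designs are the mixtures $\bar\xi=\sum_dw_d\bar\xi_d$. Let $\eta$ be the design of random pairs, which draws a layout and then two independent alternatives, all uniformly. Put
\[
\theta=\frac1{v-1},\qquad d_0=\frac{v-1}{v}\,S,\qquad \rho_d=1-\frac d{d_0}\in[-\theta,1].
\]
For a pair of depth $d$, draw $q$ of the $S$ shown attributes without replacement and let $H$ be the number of them in which the alternatives differ. Define $h_q(d)=1-\E(-\theta)^H$. For $t=4$, the information matrix in the next lemma is that of \citet[Lemma 1]{n19c} in the present coding.

\begin{lemma}\label{l1}
A pair of depth $d$ satisfies $\ff_q(\bi)^\top\ff_q(\bj)=p_q(1-h_q(d))$, and $\M(\bar\xi_d,\mathbf 0)=\diag(h_q(d)\Id_{p_q})_{q=1,\dots,t}$. For all $q\leq t$, all $d$ and all $\rho\in[-\theta,1]$,
\begin{gather}
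0\leq h_q(d)\leq2\min(1,qd/S),\qquad |h_q(d)-(1-\rho_d^q)|\leq t^2/S,\label{h1}\\
h_q(d)\geq c\,h_t(d),\qquad 1-\rho^q\geq(1-\rho^t)/t.\label{h2}
\end{gather}
\end{lemma}

Under the prior, the utility difference in a pair of depth $d$ therefore has variance $s_d^2=2\sum_q\sigma_q^2h_q(d)$. With $Z$ standard normal, define
\[
\Psi(s)=\E\,\psi(sZ),\qquad s(\rho)^2=2\sum_{q=1}^t\sigma_q^2(1-\rho^q),
\]
and
\begin{equation}\label{G}
G(\rho)=(1-\rho^t)\,\Psi(s(\rho)),\qquad G^*=\max_{-\theta\leq\rho\leq1}G(\rho).
\end{equation}
The first factor of $G$ is the limiting information on the highest interactions in the linear model. The second is the loss caused by one-sided choices. The function $G$ does not involve $\bb$. For even $t$ we also need the constants
\[
c_t=\min_{0\leq\rho<1}\frac{\sqrt{1-\rho}}{1-\rho^t},\qquad e_t=1-(1-c_t^2)^t .
\]

\begin{lemma}\label{l2}
For $t=1$ the function $G$ is maximal at $\rho^*=-\theta$. For even $t$ the following hold.
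\begin{enumerate}
\item[(a)] The minimum $c_t$ is attained only at the root $r_t\in(0,1)$ of $\sum_{j=0}^{t-1}\rho^{-j}=2t$.
\item[(b)] The maximum $G^*$ is attained at exactly one point $\rho^*\in[0,1]$, and $\rho^*\leq r_t$. If $\sigma_1>0$, then $\rho^*>0$ and there is no negative maximizer.
\item[(c)] If $\sigma=\sigma_1\to0$, then $\rho^*\sim(\sigma^2/(2t))^{1/(t-1)}$.
\end{enumerate}
\end{lemma}

The prior mean enters through the following construction. For each layout choose an interval $[k/S,(k+1)/S)$, $k\in\mathbb Z$, which contains $u_{\bb}(\bi)$ for as many alternatives $\bi$ of that layout as possible. Let $\mathcal A$ be the set of these alternatives. For each $\bi$ of that layout fix a member $\bi'$ of $\mathcal A$ which differs from $\bi$ in as few attributes as possible. Let $\nu_d$ be the image of $\bar\xi_d$ under $(\bi,\bj)\mapsto(\bi',\bj')$, and put
\[
\xi_{d,\bb}=(1-1/S)\,\nu_d+(1/S)\,\eta .
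\]
For $\bb=\mathbf 0$ we have $\nu_d=\bar\xi_d$. Our main result is that these designs are asymptotically optimal among all designs.

\begin{theorem}\label{t1}
Let $\tau\leq S^{t+1}$.
\begin{enumerate}
\item[(a)] Every design satisfies $\Phi(\xi)\leq(1+CS^{-1/4})\,G^*$.
\item[(b)] If $1-\rho_d^t\geq c_0$, then $\Phi(\xi_{d,\bb})\geq G(\rho_d)\exp\big(-C(S^{-1/5}+\tau/S^t)\big)$.
\item[(c)] Let $\tau=o(S^t)$, let $\rho^*$ maximize $G$, and let $d^*$ be an integer nearest to $(1-\rho^*)d_0$. Then $\Phi^*/G^*\to1$ and $\eff(\xi_{d^*,\bb})\to1$.
\end{enumerate}
\end{theorem}

Both the choice of depth and the balancing of utilities are necessary.

\begin{theorem}\label{t2}
Let $\tau=o(S^t)$ and $\eff(\xi)\to1$. For a pair $(\bi,\bj)$ drawn from $\xi$,
\[
\frac{G(\rho_{d(\bi,\bj)})}{G^*}\to1\qquad\text{and}\qquad\frac{u_{\bb}(\bi)-u_{\bb}(\bj)}{1+\sigma}\to0\qquad\text{in probability.}
\]
\end{theorem}

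For main effects, Theorem \ref{t1} gives $d^*=S$ as under indifference, whatever the prior variance. Interactions behave differently. If $t$ is even and the $\sigma_q$ are fixed with $\sigma_1>0$, every asymptotically optimal design concentrates at depths $(1-\rho^*+o(1))d_0$ with $\rho^*>0$. For third-order interactions Lemma \ref{l2}(c) reads $\rho^*\sim\sigma^{2/3}/2$, so the depth reacts sharply even to a small uncertainty about the main effects.

We turn to the invariant designs themselves.

\begin{theorem}\label{t3}
Let $t$ be even, $\bb=\mathbf 0$ and $\bar\xi=\sum_dw_d\bar\xi_d$. If $\sigma\leq S^{1/5}$, then
\[
\eff(\bar\xi)=\sum_dw_d\,G(\rho_d)/G^*+o(1).
\]
If only $\sigma=o(S^t)$ is assumed, the right-hand side is the efficiency of $(1-1/S)\bar\xi+(1/S)\eta$.
\end{theorem}

\begin{corollary}\label{c1}
Let $t$ be even, $\bb=\mathbf 0$ and $\sigma\leq S^{1/5}$. An invariant design $\bar\xi$ which is $D$-optimal under indifference satisfies
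\[
\eff(\bar\xi)=\Psi(\sqrt2\,\sigma)/G^*+o(1)\geq c_t-o(1).
\]
If moreover $\sigma=\sigma_1\to\infty$, then $\eff(\bar\xi)\to c_t$.
\end{corollary}

The prior variances may be hard to specify. Most of the loss can be avoided without knowing them.

\begin{theorem}\label{t4}
Let $t$ be even and let $d^\circ$ be an integer nearest to $c_t^2d_0$.
\begin{enumerate}
\item[(a)] If $\tau=o(S^t)$, then $\eff(\xi_{d^\circ,\bb})\geq e_t-o(1)$. If $\bb=\mathbf 0$ and $\sigma\leq S^{1/5}$, then also $\eff(\bar\xi_{d^\circ})\geq e_t-o(1)$.
\item[(b)] Let $\|\bb\|=o(S^t)$. Every design has efficiency at most $e_t+o(1)$ under at least one of the two priors with mean $\bb$ given by $\sigma=0$ and by $\sigma=\sigma_1=S^{1/5}$.
\end{enumerate}
\end{theorem}

Table \ref{tab} lists the constants. For first-order interactions $r_2=1/3$, $c_2^2=27/32$ and $e_2=999/1024$. For third-order interactions $r_4$ solves $7\rho^3=1+\rho+\rho^2$.

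\begin{table}[ht]
\centering
\caption{Limiting depths (as multiples of $d_0$) and worst-case efficiencies from Lemma \ref{l2}, Corollary \ref{c1} and Theorem \ref{t4}, rounded to three decimals.}\label{tab}
\begin{tabular}{ccccc}\toprule
 & smallest optimal & efficiency of the & robust & efficiency of the\\
$t$ & depth $1-r_t$ & indifference design $c_t$ & depth $c_t^2$ & robust design $e_t$\\\midrule
2 & 0.667 & 0.919 & 0.844 & 0.976\\
4 & 0.328 & 0.719 & 0.518 & 0.946\\
6 & 0.216 & 0.605 & 0.366 & 0.935\\\bottomrule
\end{tabular}
\end{table}

Finally we determine when a known parameter value starts to cost information. Write $\Phi^*(\bb)$ for $\Phi^*$ under the one-point prior at $\bb$, and let $R(\bb)=\max_{\bi}u_{\bb}(\bi)-\min_{\bi}u_{\bb}(\bi)$ be the range of the utilities.

\begin{theorem}\label{t5}
For full profiles and $0\leq R\leq S^{t+1}$,
\[
\inf_{R(\bb)\leq R}\frac{\Phi^*(\bb)}{\Phi^*(\mathbf 0)}=e^{-R/p}\,\big(1+O(S^{-1/5})\big).
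\]
\end{theorem}

For full profiles $p$ is of order $S^t$, and $\|\bb\|\leq R(\bb)$. Hence the condition $\tau=o(S^t)$ in Theorem \ref{t1}(c) cannot be replaced by $\tau\leq\varepsilon S^t$ for any $\varepsilon>0$.

\section*{APPENDIX}
We use four known results.
\begin{enumerate}
\item[(F1)] If a function $T$ of $S$ independent variables changes by at most $1$ when one variable changes, then $\mathrm P(T-\E T\geq a)$ and $\mathrm P(T-\E T\leq-a)$ are at most $e^{-2a^2/S}$ for $a\geq0$ \citep{mcd}.
\item[(F2)] Let $\mu$ be a product probability measure on a product of $S$ finite sets. A probability measure with relative entropy at most $D$ with respect to $\mu$ can be coupled with $\mu$ so that the expected number of differing coordinates is at most $(SD/2)^{1/2}$ \citep{mar}.
\item[(F3)] If $y$ is a sum of functions of at most $t$ coordinates on $\{1,\dots,v\}^S$, then $\E y^4\leq(9v)^t(\E y^2)^2$ under the uniform distribution \citep[Chapter 10]{od}.
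\item[(F4)] Marginals of log-concave functions are log-concave \citep{pre}.
\end{enumerate}
We also use that $\psi$ is even and decreasing on $[0,\infty)$, with $|(\log\psi)'|\leq1$ and $e^{-|z|}\leq\psi(z)\leq\min(1,4e^{-|z|})$. The symbol $\succeq$ denotes the Loewner order, and $\E_\xi$ denotes the average over a pair drawn from $\xi$.

\begin{proof}[Proof of Lemma \ref{l1}]
A set of $q$ shown attributes of which $H$ differ contributes $(p_q/n_q)(v-1)^q(-\theta)^H$ to $\ff_q(\bi)^\top\ff_q(\bj)$. Summation gives the first formula.

Under $\bar\xi_d$, condition on the layout and on the set of differing attributes. The attributes are then independent. For a shown attribute, $\bg(i_k)$ and $\bg(j_k)$ have mean zero and covariance $\Id$. Their cross-covariance is $-\theta\,\Id$ if the attribute differs and $\Id$ otherwise. Blocks belonging to different sets of attributes therefore vanish, and averaging the diagonal blocks gives $\M(\bar\xi_d,\mathbf 0)$.

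We have $0\leq h_q(d)\leq2\mathrm P(H\geq1)$, which gives the first part of \eqref{h1}. Drawing with replacement would give $\E(-\theta)^H=\rho_d^q$, and a repetition has probability at most $q(q-1)/(2S)$. This gives the second part.

For $t=1$, \eqref{h2} is trivial. For $v\geq3$ we have $h_q(d)\geq\frac34\mathrm P(H\geq1)\geq3d/(4S)\geq c\,h_t(d)$. Now let $v=2$ and $t$ be even, and put $m=\min(d,S-d)$. Then $h_t(d)=h_t(m)\leq2tm/S$. Divide the shown attributes into those that differ and those that agree. With probability at least $4^{-t}$ the first $q-1$ draws come from the larger class. The last draw then comes from each of the two classes with probability at least $m/(2S)$. Hence $h_q(d)=2\mathrm P(H\text{ odd})\geq4^{-t}m/S$.

Finally, $1-\rho^q\geq1-|\rho|\geq(1-|\rho|^t)/t$, which suffices if $\rho\geq0$ or $t$ is even. In the remaining case $-1/2\leq\rho<0$ and $t\geq3$, so $1-\rho^q\geq1/2\geq(1-\rho^t)/t$.
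\end{proof}

Let $\varphi$ be the standard normal density. The function $\Psi$ is strictly decreasing, while $s\Psi(s)=\int\psi(z)\varphi(z/s)\,dz$ increases to $4/\sqrt{2\pi}$. Hence
\begin{equation}\label{scale}
\Psi(s')\leq\max(1,s/s')\,\Psi(s)\qquad(s,s'>0).
\end{equation}
By \eqref{h2}, $s(\rho)^2\geq s(0)^2(1-\rho^t)/t$, and so
\begin{equation}\label{Gb}
G(\rho)\leq C(1-\rho^t)^{1/2}G(0),\qquad c/(1+\sigma)\leq G(0)\leq G^*\leq2 .
\end{equation}
For the same reason, if $1-\rho^t\geq c_0$ and $|\rho'-\rho|$ is small, then
\begin{equation}\label{cont}
s(\rho')=s(\rho)\big(1+O(|\rho'-\rho|)\big),\qquad G(\rho')=G(\rho)\big(1+O(|\rho'-\rho|)\big).
\end{equation}
On $[0,1)$ the function $s(\rho)$ is nonincreasing and $s(\rho)^2/(1-\rho)$ is nondecreasing. Thus
\begin{equation}\label{mono}
\Psi(s(\rho))\leq\Psi(s(\rho'))\leq\Big(\frac{1-\rho}{1-\rho'}\Big)^{1/2}\Psi(s(\rho))\qquad(0\leq\rho\leq\rho'<1).
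\end{equation}

\begin{proof}[Proof of Lemma \ref{l2}]
For $t=1$, $G$ increases strictly with $1-\rho$, because $s\Psi(s)$ increases. Let $t$ be even.

(a) For $A\geq0$ put $F_A(\rho)=(1-\rho^t)(A+(1-\rho)^{-1/2})$, with $F_A(1)=0$. For $0<\rho<1$ and $y=\sqrt{1-\rho}$,
\begin{equation}\label{FA}
F_A'(\rho)=\tfrac12\rho^{t-1}\big(Q(y)-2tA\big),\qquad Q(y)=\frac1y\Big(\sum_{j=0}^{t-1}(1-y^2)^{-j}-2t\Big).
\end{equation}
The function $Q$ is $-t/y$ plus a power series with nonnegative coefficients. It increases strictly from $-\infty$ to $\infty$ on $(0,1)$. Also $F_A(\rho)<F_A(0)$ for $\rho<0$. So $F_A$ has a unique maximizer on $[-\theta,1]$, given by $Q(y)=2tA$. The case $A=0$ proves (a), with $\max F_0=1/c_t>1$.

(b) The case $\sigma=0$ is clear, so let $\sigma>0$. For $0<\rho<1$ we have $s(-\rho)\geq s(\rho)$ and hence $G(-\rho)\leq G(\rho)$, strictly if $\sigma_1>0$. Also $G'(0)>0$ if $\sigma_1>0$. For $\rho>r_t$, \eqref{mono} gives $G(\rho)/G(r_t)\leq F_0(\rho)/F_0(r_t)<1$.

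It remains to prove uniqueness. The integrand in $\Psi(e^x)=2\int\psi(e^{x+z})\varphi(e^z)e^z\,dz$ is log-concave in $(x,z)$. By (F4), $\log\Psi(e^x)$ is concave in $x$, and it is decreasing. On $[0,1)$ use the variable $a=\log(1-\rho^t)$. The derivative of $\log(1-\rho^q)$ with respect to $a$ is $q(\rho^{-t}-1)/(t(\rho^{-q}-1))$. It is nondecreasing in $1/\rho$ and hence in $a$. So each $1-\rho^q$ is log-convex in $a$, and so is the sum $s(\rho)^2$. Therefore $\log G$ is concave in $a$, and its maximizers form an interval. As $G$ is analytic and not constant on $(0,1)$, this interval is a point.

(c) With $s=\sigma\sqrt{2(1-\rho)}$, the equation $G'(\rho)=0$ reads
\[
\frac{t\rho^{t-1}}{1-\rho^t}=\frac{-s\Psi'(s)}{2(1-\rho)\Psi(s)} .
\]
Since $\Psi'(s)\sim-s/2$ as $s\to0$, the right-hand side is asymptotic to $\sigma^2/2$.
\end{proof}

The theorems rest on four further lemmas. The first is an upper bound. It passes to the prior expectation of the information, as does the EW criterion of \citet{ymm}. Put $\Lambda(a,s)=\E\psi(a+sZ)/\Psi(s)$.

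\begin{lemma}\label{upper}
We have $\Lambda\leq1$. For every $\varepsilon>0$, $\Lambda(a,s)$ is bounded away from $1$ on $|a|\geq\varepsilon(1+s)$. If $\tau\leq S^{t+1}$, every design satisfies
\[
\Phi(\xi)\leq\E_\xi\big[G(\rho_d)\,\Lambda(u_{\bb}(\bi)-u_{\bb}(\bj),s_d)\big]+CS^{-1/4}G^* .
\]
\end{lemma}

\begin{proof}
Let $L$ be independent of $Z$ with the logistic density $\psi/4$, and let $k_\lambda$ be the density of $(1-\lambda)L+\lambda Z$. Then $\Lambda(a,s)=k_\lambda(a/(1+s))/k_\lambda(0)$ for $\lambda=s/(1+s)$. The density $k_\lambda$ is even and log-concave, hence nonincreasing on $[0,\infty)$. Its characteristic function is positive, so Fourier inversion gives $k_\lambda(\varepsilon)<k_\lambda(0)$. Both sides are continuous in $\lambda\in[0,1]$, and the first two claims follow.

By Lemma \ref{l1}, the diagonal entries in block $q$ of $\M(\xi,\be)$ have average $\E_\xi[h_q(d)\psi(u_{\be}(\bi)-u_{\be}(\bj))]\leq2$. Put $\omega=1-p_t/p=O(1/S)$. The inequalities of Hadamard and Jensen give
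\[
\Phi(\xi)\leq2^\omega m^{1-\omega},\qquad m=\E_\xi\big[h_t(d)\Psi(s_d)\,\Lambda(u_{\bb}(\bi)-u_{\bb}(\bj),s_d)\big].
\]
Now $x^{1-\omega}\leq x+\omega$, and $\log(2/G^*)=O(\log S)$ by \eqref{Gb}. Hence
\[
\Phi(\xi)/G^*\leq(m/G^*+\omega)\big(1+O(S^{-1}\log S)\big).
\]
If $1-\rho_d^t\geq S^{-1/2}$, then \eqref{h1}, \eqref{h2} and \eqref{scale} give $h_t(d)\Psi(s_d)=G(\rho_d)(1+O(S^{-1/2}))$. Otherwise $h_t(d)\leq2S^{-1/2}$. Since $s_d^2\geq c\,h_t(d)s(0)^2$, we then have $h_t(d)\Psi(s_d)\leq Ch_t(d)^{1/2}G(0)\leq CS^{-1/4}G^*$.
\end{proof}

For a positive semidefinite matrix $\N$ with eigenvalues $\lambda_k$ put
\[
\ell_0(\N)=\sum_k(-\log\lambda_k)_+,\qquad \ell_1(\N)=\sum_k(1-\lambda_k)_+ .
\]
Both are nonincreasing in the Loewner order. Moreover $\ell_1$ is convex and is at most the trace norm $\|\Id-\N\|_1$. For $0<\kappa\leq1/2$, convexity gives $-\log x\leq2\log(1/\kappa)(1-x)$ on $[\kappa,1]$. Thus
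\begin{equation}\label{floor}
\ell_0(\N)\leq2\log(1/\kappa)\,\ell_1(\N)\qquad\text{if }\N\succeq\kappa\,\Id .
\end{equation}
Put $\delta=S^{-1/2}\log S$. The next lemma controls most eigenvalues of the information matrix, and the one after it controls the rest.

\begin{lemma}\label{bulk}
Let $K=S$, $\|\bb\|\leq S^{t+2}$, $\sigma\leq S^{t+1}$ and $1-\rho_d^t\geq c_0$. Then
\[
\E\,\ell_1\big(\M(\nu_d,\be)/G(\rho_d)\big)\leq Cn\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_d$, $\gamma=\Psi(s(\rho))$ and $\epsilon=\exp(-\frac12\log^2S)$. Since $\gamma\geq cS^{-t-1}$, we have $\epsilon\leq\delta\gamma^2$. Let $(\X,\Y)$ have distribution $\bar\xi_d$. Each of $\X$ and $\Y$ is uniform.

\emph{Step 1: balancing changes few levels.} By Chebyshev's inequality, $|u_{\bb}(\X)|\leq2\|\bb\|$ with probability at least $3/4$. This range meets at most $4S\|\bb\|+2$ of the intervals used to define $\mathcal A$, so $\mathrm P(\X\in\mathcal A)\geq S^{-t-4}$. Apply (F1) to the distance $T=d(\X,\X')$ from $\mathcal A$. The lower tail gives $\mathrm P(\X\in\mathcal A)\leq\exp(-2(\E T)^2/S)$, whence $\E T\leq\delta S/2$. The upper tail then gives $\mathrm P(T>\delta S)\leq\epsilon$. Call a pair $(\bi,\bj)$ of depth $d$ good if $d(\bi,\bi')\leq\delta S$ and $d(\bj,\bj')\leq\delta S$. The good pairs have weight at least $1-2\epsilon$.

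\emph{Step 2: the average intensity is concentrated.} The process $w=u_{\be-\bb}$ is centred and normal. By Lemma \ref{l1} its covariance is $\sum_q\sigma_q^2(1-h_q(d(\bi,\bj)))$. Put $\chi(\bi,\bj)=\psi(w(\bi')-w(\bj'))$ for good pairs and $\chi=0$ otherwise, and let $W=\E_{\bar\xi_d}\chi$, a function of $\be$. We claim that
\begin{equation}\label{W}
\E(W/\gamma-1)^2\leq C\delta .
\end{equation}
This is clear if $\sigma=0$, so let $\sigma>0$. A good pair has $|d(\bi',\bj')-d|\leq2\delta S$. By \eqref{h1} and \eqref{h2}, the variance of $w(\bi')-w(\bj')$ is then $s(\rho)^2(1+O(\delta))\geq c\sigma^2$. So \eqref{scale} gives $\E\chi(\bi,\bj)=\gamma(1+O(\delta))$, and hence $\E W=\gamma(1+O(\delta))$.

Now draw two independent pairs from $\bar\xi_d$. Each of the four distances between a member of one pair and a member of the other is binomial with mean $d_0$. By (F1), outside an event of probability $O(\epsilon)$ both pairs are good and these four distances are within $\delta S$ of $d_0$. After balancing they are within $3\delta S$ of $d_0$, where $1-h_q=O(\delta)$. The two differences of $w$ then have correlation $\varrho=O(\delta)$.

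The standard bivariate normal density with correlation $\varrho$ is at most $((1+|\varrho|)/(1-|\varrho|))^{1/2}$ times the density of $\mathrm N(\mathbf 0,(1+|\varrho|)\Id_2)$. As $\Psi$ decreases, the prior expectation of the product of the two values of $\chi$ is at most $\gamma^2(1+C\delta)$. Thus $\E W^2\leq\gamma^2(1+C\delta)+C\epsilon$, and \eqref{W} follows.

\emph{Step 3: weighting hardly changes the shape of the matrix.} Fix $\be$ with $W\geq\gamma/2$. From now on let $(\X,\Y)$ have the tilted distribution $\chi\,\bar\xi_d/W$, and put $\U=(\ff(\X')-\ff(\Y'))/\sqrt2$. Since $|u_{\bb}(\X')-u_{\bb}(\Y')|\leq1/S$ and $|(\log\psi)'|\leq1$,
\begin{equation}\label{tilt}
\M(\nu_d,\be)\succeq e^{-1/S}\,W\,\E\,\U\U^\top .
\end{equation}
Let $\mu$ be the product measure on pairs under which, independently for each attribute, the first level is uniform and the second is a uniformly chosen different level with probability $d/S$ and the same level otherwise. Then $\bar\xi_d$ is $\mu$ conditioned on depth $d$. This event has probability at least $1/(S+1)$, because $d$ is a mode of the binomial distribution of the depth. The tilted distribution therefore has density at most $2(S+1)/\gamma$ with respect to $\mu$, and relative entropy $O(\log S)$.

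By (F2) we can couple $(\X,\Y)$ with $(\X^0,\Y^0)\sim\mu$ so that $\E\,d(\X,\X^0)$ and $\E\,d(\Y,\Y^0)$ are at most $\delta S$. The pair $(\X,\Y)$ is good, so $\E\,d(\X',\X^0)$ and $\E\,d(\Y',\Y^0)$ are at most $2\delta S$. Put $\U_0=(\ff(\X^0)-\ff(\Y^0))/\sqrt2$. Lemma \ref{l1} gives $\|\ff(\bi)-\ff(\bj)\|^2\leq4tn\,d(\bi,\bj)/S$, and so $\E\|\U-\U_0\|^2\leq Cn\delta$. Since $\|\U\|^2$ and $\|\U_0\|^2$ are at most $2n$,
\[
\|\E\,\U\U^\top-\E\,\U_0\U_0^\top\|_1\leq\E\big[\|\U-\U_0\|(\|\U\|+\|\U_0\|)\big]\leq Cn\sqrt\delta .
\]
Under $\mu$ the cross-covariance of $\bg(X_k^0)$ and $\bg(Y_k^0)$ is $\rho\,\Id$. Hence $\E\,\U_0\U_0^\top=\diag((1-\rho^q)\Id_{n_q})$. As $n-n_t=O(n/S)$, we obtain
\[
\|\E\,\U\U^\top-(1-\rho^t)\Id\|_1\leq Cn\sqrt\delta .
\]
With \eqref{tilt} and $G(\rho)=(1-\rho^t)\gamma$ this gives
\[
\ell_1\big(\M(\nu_d,\be)/G(\rho)\big)\leq Cn\big(\sqrt\delta+|W/\gamma-1|\big).
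\]
The same bound holds if $W<\gamma/2$, because $\ell_1\leq n$. Take the prior expectation and use \eqref{W}.
\end{proof}

\begin{lemma}\label{rest}
Let $K=S$ and $0<\varepsilon\leq1$. For every $\be$ and every positive semidefinite $\N$,
\[
\ell_0\big(\N+\varepsilon\M(\eta,\be)\big)\leq\min\{R(\be)+1,\ C(1+\|\be\|)\}+C\log\Big(\frac{2+\|\be\|}{\varepsilon}\Big)\,\ell_1(\N).
\]
\end{lemma}

\begin{proof}
Probabilities and expectations refer to a uniform alternative. Put $\alpha=(9v)^{-t}/16$, $L=\lceil(2/\alpha)^{1/2}\|\be\|\rceil+1$ and $J=2L+1$. By Chebyshev's inequality the $J$ bins $\{k\leq u_{\be}<k+1\}$ with integer $|k|\leq L$ miss probability at most $\alpha/2$. Keep the bins of probability at least $\omega=\alpha/(2J)$, and let their indices be $k_1<\dots<k_m$. Their union $\Omega$ has probability at least $1-\alpha$. The gaps $\gamma_j=k_{j+1}-k_j$ satisfy
\begin{equation}\label{gaps}
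\textstyle\sum_j\gamma_j\leq\min\{R(\be)+1,\,2L\}.
\end{equation}

For $\ba\in\mathbb R^n$ let $y=\ff^\top\ba$, and let $y_j$ and $V_j$ be the conditional mean and variance of $y$ on the $j$th kept bin. In \eqref{info} retain only the pairs within a kept bin or in consecutive kept bins. Using $\psi(z)\geq e^{-|z|}$ we get
\begin{equation}\label{chain}
\varepsilon\,\ba^\top\M(\eta,\be)\ba\geq\frac{\varepsilon\omega^2}{e}\Big(\sum_jV_j+\sum_je^{-\gamma_j}(y_{j+1}-y_j)^2\Big).
\end{equation}
Write the right-hand side as $\ba^\top\mathbf Q\ba$. Define $\mathbf Q_0$ in the same way with each $e^{-\gamma_j}$ replaced by $1$.

Let $\|\ba\|=1$, so that $\E y=0$ and $\E y^2=1$. By (F3) and the Cauchy--Schwarz inequality, $\E[y^2;\Omega^c]\leq1/4$ and $\E[y;\Omega]^2=\E[y;\Omega^c]^2\leq\alpha$. Consequently
\[
\frac12\leq\E[y^2;\Omega]-\frac{\E[y;\Omega]^2}{\mathrm P(\Omega)}\leq\E[(y-y_1)^2;\Omega]\leq\sum_jV_j+J\sum_j(y_{j+1}-y_j)^2 .
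\]
So $\mathbf Q_0\succeq\kappa\,\Id$ with $\kappa=\varepsilon\omega^2/(2eJ)$. By \eqref{floor}, $\ell_0(\N+\mathbf Q_0)\leq2\log(1/\kappa)\,\ell_1(\N)$.

The determinant of a sum of positive semidefinite matrices is affine in the coefficient of a rank one summand, and is nonnegative when that coefficient is zero. Multiplying such a summand by $e^{-\gamma_j}$ therefore multiplies the determinant by at least $e^{-\gamma_j}$. The ordered eigenvalues of $\N+\mathbf Q$ are at most those of $\N+\mathbf Q_0$, so
\[
\ell_0(\N+\mathbf Q)-\ell_0(\N+\mathbf Q_0)\leq\log\frac{\det(\N+\mathbf Q_0)}{\det(\N+\mathbf Q)}\leq\sum_j\gamma_j .
\]
Together with \eqref{gaps} and \eqref{chain} this proves the lemma.
\end{proof}

The last lemma reduces partial profiles to full profiles. For a layout $B$, let $\LL_B$ be the $n\times p$ matrix which selects the coordinates belonging to $B$ and multiplies those in block $q$ by $(p_q/n_q)^{1/2}$. On this layout $\ff=\LL_B^\top\ff^0$, where $\ff^0$ is the regression function for full profiles on $S$ attributes. Let $\E_B$ denote the average over the layouts. A coordinate in block $q$ belongs to a fraction $n_q/p_q$ of them, and this fraction is nonincreasing in $q$. Hence
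\begin{equation}\label{LB}
\E_B\,\LL_B^\top\LL_B=\Id,\qquad \LL_B\LL_B^\top\preceq(p_t/n_t)\,\Id .
\end{equation}
The parameter $\be_B=\LL_B\be$ has the full profile prior \eqref{prior} with mean $\bb_B=\LL_B\bb$ and the same $\sigma_q$. Moreover $\E_B\|\be_B\|^2=\|\be\|^2$.

\begin{lemma}\label{layout}
Let $\xi$ draw a layout $B$ uniformly and then a pair from a design whose full profile information matrix $\M_B$ at $\be_B$ is positive definite. For every $\Gamma>0$,
\[
\log(\Phi(\xi)/\Gamma)\geq-n_t^{-1}\,\E_B\,\E\,\ell_0(\M_B/\Gamma).
\]
\end{lemma}

\begin{proof}
We have $\M=\M(\xi,\be)=\E_B\,\LL_B^\top\M_B\LL_B$. For a unit vector $\ba$, \eqref{LB} and the spectral decompositions of the $\M_B$ express $\ba^\top\M\ba$ as a convex combination of their eigenvalues. Concavity of the logarithm gives
\[
\log(\ba^\top\M\ba/\Gamma)\geq\E_B\,\ba^\top\LL_B^\top\log(\M_B/\Gamma)\LL_B\ba .
\]
Summing over an orthonormal eigenbasis of $\M$ yields
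\[
\log\det(\M/\Gamma)\geq\E_B\tr\big(\LL_B\LL_B^\top\log(\M_B/\Gamma)\big)\geq-(p_t/n_t)\,\E_B\,\ell_0(\M_B/\Gamma).
\]
Divide by $p\geq p_t$ and take the prior expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Part (a) follows from Lemma \ref{upper}.

(b) Take $\xi=\xi_{d,\bb}$ and $\Gamma=G(\rho_d)\leq2$. In the full profile model on a layout $B$,
\[
\M_B/\Gamma\succeq\N_B+(2S)^{-1}\M(\eta,\be_B),\qquad \N_B=(1-1/S)\,\M(\nu_d,\be_B)/\Gamma .
\]
Apply Lemma \ref{rest}. Since $\log(2+x)\leq t\log S+(2+x)/S^t$ and $\ell_1(\N_B)\leq n\leq CS^t$, it gives
\[
\ell_0(\M_B/\Gamma)\leq C(1+\|\be_B\|)+C\,\ell_1(\N_B)\log S .
\]
At most a fraction $S^{-2}$ of the layouts have $\|\bb_B\|>S^{t+2}$. For these we use $\ell_1\leq n$, and for the others Lemma \ref{bulk}. The factor $1-1/S$ increases $\ell_1$ by at most $n/S$. Hence $\E_B\E\,\ell_1(\N_B)\leq Cn\sqrt\delta$. Also $\E_B\E\|\be_B\|\leq\tau$ and $n_t\geq cS^t$. Lemma \ref{layout} now gives
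\[
\log(\Phi(\xi)/\Gamma)\geq-C\big(\sqrt\delta\log S+(1+\tau)/S^t\big).
\]
This proves (b), because $\sqrt\delta\log S=O(S^{-1/5})$.

(c) By \eqref{Gb}, a maximizer satisfies $1-(\rho^*)^t\geq c$. Since $|\rho_{d^*}-\rho^*|\leq1/S$, \eqref{cont} gives $G(\rho_{d^*})=G^*(1+O(1/S))$. Combine (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Theorem \ref{t1}(c) and Lemma \ref{upper}, the product of $G(\rho_d)/G^*$ and $\Lambda(u_{\bb}(\bi)-u_{\bb}(\bj),s_d)$ has mean tending to $1$ under $\xi$. Both factors lie in $[0,1]$, so both tend to $1$ in probability. The second assertion follows from the property of $\Lambda$ in Lemma \ref{upper} and $s_d\leq2\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We have $\Phi^*/G^*\to1$, and Lemma \ref{upper} gives both upper bounds. For the lower bounds fix $c_0\in(0,1)$. Let $I$ be the set of depths with $1-\rho_d^t\geq c_0$, and put $\Gamma=\sum_{d\in I}w_dG(\rho_d)$. By \eqref{Gb} the omitted terms sum to at most $C\sqrt{c_0}\,G^*$, with $C$ independent of $c_0$. As $c_0$ is arbitrary, it suffices to show that the criterion value is at least $(1-o(1))\Gamma$. We may assume $\Gamma>0$.

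In the full profile model on a layout $B$ put $\N_B=\Gamma^{-1}\sum_{d\in I}w_d\M(\bar\xi_d,\be_B)$. This is a convex combination of the matrices in Lemma \ref{bulk}, because $\nu_d=\bar\xi_d$. Hence $\E\,\ell_1(\N_B)\leq Cn\sqrt\delta$. The assertion for $(1-1/S)\bar\xi+(1/S)\eta$ now follows exactly as Theorem \ref{t1}(b).

For $\bar\xi$ itself we replace Lemma \ref{rest} by a cruder bound. Let $\zeta$ be the full profile design proportional to $\sum_{d\in I}w_d\bar\xi_d$. Since $G\leq1$ for even $t$, we have $\N_B\succeq\M(\zeta,\be_B)$. Lemma \ref{l1} gives $\M(\zeta,\mathbf 0)\succeq\lambda\,\Id$ with $\lambda=c_0/(2t)$. Put
\[
\Theta=\E_\zeta\exp\Big(\frac{|u_{\be}(\bi)-u_{\be}(\bj)|}{1+\sigma}\Big),\qquad L=(1+\sigma)\log\frac{4n\Theta}{\lambda}.
\]
Each utility difference is centred normal with variance at most $4\sigma^2$, so $\E\Theta\leq2e^2$. By Markov's inequality, the pairs whose utility difference exceeds $L$ in absolute value have weight at most $\lambda/(4n)$ under $\zeta$. They contribute a matrix of trace at most $\lambda/2$ to $\M(\zeta,\mathbf 0)$. Hence $\N_B\succeq\frac12\lambda e^{-L}\Id$. By \eqref{floor} and $\log\Theta\leq\log S+\Theta/S$,
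\[
\E\,\ell_0(\N_B)\leq C(1+\sigma)\,\E\big[(\log S+\Theta/S)\,\ell_1(\N_B)\big]\leq C(1+\sigma)\,n\sqrt\delta\log S .
\]
This is $o(n)$ for $\sigma\leq S^{1/5}$. Since $\M_B/\Gamma\succeq\N_B$, Lemma \ref{layout} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Apply Theorem \ref{t2} to the one-point prior at $\mathbf 0$, for which $G(\rho)=1-\rho^t$. It shows that $\rho_d\to0$ in probability under $\bar\xi$. For the given prior, \eqref{Gb} and \eqref{cont} then yield $\sum_dw_dG(\rho_d)=G(0)(1+o(1))$, and Theorem \ref{t3} gives the formula. By \eqref{mono}, $G(\rho)\leq F_0(\rho)G(0)\leq G(0)/c_t$ on $[0,1]$, so $G(0)/G^*\geq c_t$. If $\sigma=\sigma_1\to\infty$, the convergence of $s\Psi(s)$ gives $G(r_t)/G(0)\to F_0(r_t)=1/c_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $\rho^\circ=1-c_t^2$. Since $\sqrt{1-r_t}<c_t<1$, we have $0<\rho^\circ<r_t$.

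(a) By \eqref{mono}, $G(\rho)\leq\Psi(s(\rho^\circ))$ for $0\leq\rho\leq\rho^\circ$. For $\rho>\rho^\circ$ it gives
\[
G(\rho)\leq c_tF_0(\rho)\Psi(s(\rho^\circ))\leq\Psi(s(\rho^\circ)).
\]
Hence $G^*\leq\Psi(s(\rho^\circ))=G(\rho^\circ)/e_t$. Now use \eqref{cont} with Theorem \ref{t1} and Theorem \ref{t3}, respectively.

(b) Let $\eff_0$ and $\eff_1$ be the efficiencies of $\xi$ under the two priors. For the first prior $G(\rho)/G^*=1-\rho^t$. For the second, the monotone convergence of $s\Psi(s)$ gives $G(\rho)\leq2F_0(\rho)/(\sqrt\pi\,\sigma)$ for all $\rho$, with asymptotic equality at $r_t$. So $G(\rho)/G^*\leq(1+o(1))\,c_tF_0(\rho)$ uniformly in $\rho$.

Take $A=Q(c_t)/(2t)$ in \eqref{FA}. Then $A>0$, and $F_A$ is maximal at $\rho^\circ$. By Lemma \ref{upper} and Theorem \ref{t1}(c),
\[
A\eff_0+c_t^{-1}\eff_1\leq\E_\xi F_A(\rho_d)+o(1)\leq F_A(\rho^\circ)+o(1)=(A+c_t^{-1})\,e_t+o(1).
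\]
Thus $\min(\eff_0,\eff_1)\leq e_t+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Here $\sigma=0$, $p=n$, and $G^*\in[1,2]$ does not depend on $\bb$. Parts (a) and (b) of Theorem \ref{t1}, with $d=d^*$, give $\Phi^*(\mathbf 0)=G^*(1+O(S^{-1/5}))$.

If $R(\bb)\leq R$, then $\|\bb\|\leq S^{t+1}$. Argue as for Theorem \ref{t1}(b), but use the first term of the minimum in Lemma \ref{rest}. This gives
\[
\log\det\big(\M(\xi_{d^*,\bb},\bb)/G(\rho_{d^*})\big)\geq-R-1-Cp\sqrt\delta\log S,
\]
which is the lower bound.

For the upper bound let $\ba$ be the unit vector with $\ff(\bi)^\top\ba=(v\,\mathbf 1\{i_1=1\}-1)/\sqrt{v-1}$, and let $\bb$ be the nonnegative multiple of $\ba$ with $R(\bb)=R$. Every pair with $(\ff(\bi)-\ff(\bj))^\top\ba\neq0$ has utility difference $\pm R$. Hence, for every design, $\M=\M(\xi,\bb)$ satisfies $\ba^\top\M\ba\leq Ce^{-R}$. By Lemma \ref{l1}, $\tr\M\leq\max_d\sum_qp_qh_q(d)\leq pG^*(1+C/S)$. Hadamard's inequality in an orthonormal basis containing $\ba$ gives
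\[
\det\M\leq Ce^{-R}\Big(\frac{\tr\M}{p-1}\Big)^{p-1}.
\]
Therefore $\Phi^*(\bb)\leq e^{-R/p}G^*(1+C/S)$.
\end{proof}

\end{document}
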